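# Spacings tests for the number of components of a normal mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a random sample comes from a finite mixture of univariate normal distributions whose weights, means and variances are all unknown and unrestricted. The likelihood is then unbounded, and there is no likelihood ratio test for the number of components. The analogous statistic built from $m$-step disjoint sample spacings is finite, but its null distribution has been known only in regular models. We find it for the test of $q$ against $q+r$ components. For fixed $m$, each superfluous component contributes $\log n+2\log\log n$ plus an explicit constant. What remains converges to the sum of the $r$ largest points of a Poisson process that does not depend on the true mixture. The resulting test attains the minimax separation rate in Hellinger distance. We also determine exactly which penalties select the number of components consistently. Finally, we show that spacings of growing order detect alternatives against which every fixed order is powerless.

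*Keywords:* Extreme value distribution, higher order spacings, maximum product of spacings, minimal penalty, normal mixture, unbounded likelihood.

## 1 Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f_\eta$ on the real line. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, put $\varphi_{\mu,\sigma}(x)=\sigma^{-1}\varphi((x-\mu)/\sigma)$, and let

$$\mathcal F_K=\Big\{\sum_{i=1}^K b_i\varphi_{\mu_i,\sigma_i}:\ b_i\ge0,\ \sum_i b_i=1,\ \mu_i\in\mathbb R,\ \sigma_i>0\Big\}.$$

The *order* of a mixture is the least $K$ for which it lies in $\mathcal F_K$. For integers $q,r\ge1$, we consider testing

$$H_0:f_\eta\in\mathcal F_q\quad\text{against}\quad H_A:f_\eta\in\mathcal F_{q+r}\setminus\mathcal F_q.\tag{1}$$

The likelihood ratio test (LRT) cannot be formed, because a component shrinking onto an observation makes the likelihood unbounded (Kiefer and Wolfowitz 1956). Cheng and Amin (1983) and Ranneby (1984) introduced the product of spacings to deal with likelihoods of this kind.

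Take $M=(n+1)/m$ to be an integer, discarding fewer than $m$ observations if necessary. Let $Y_j=X_{jm:n}$ be every $m$th order statistic, with $Y_0=-\infty$ and $Y_M=\infty$. We call $I_j=(Y_{j-1},Y_j]$ the $j$th *cell*. Define

$$\ell_K=\sup_{f\in\mathcal F_K}\ m\sum_{j=1}^M\log F(I_j),\qquad T_n=\ell_{q+r}-\ell_q,\tag{2}$$

where $F$ denotes the measure, or the distribution function, with density $f$. These quantities are finite without any constraint on the parameters.

Ekström (2013) showed for $m=1$ that such statistics have chi-square limits in regular models. Singh and Misra (2021) extended this to $m=o(n)$, using the estimation theory of Ekström et al. (2020). Their logarithmic statistic for a composite hypothesis is $2nT_n/(n+1)$. They recommend these tests for mixtures with unbounded likelihood, and they ask whether spacings of higher order help in parametric testing. Their theorems require an identifiable interior parameter and so do not cover (1). In the models they do cover, the limiting local power of the logarithmic test is the same for all $m$.

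Likelihood methods for (1) either restrict the model or modify the statistic. With known variances, Hartigan (1985) showed that the LRT for homogeneity diverges, and Liu and Shao (2004) obtained an extreme value limit with centring of order $\log\log n$. Compact parameter sets are treated by Azaïs et al. (2009). For unequal variances, the EM tests of Chen and Li (2009), Chen et al. (2012) and Kasahara and Shimotsu (2019) penalise small variances. Consistent order estimation has been studied for compact parameter sets (Keribin 2000; Nguyen and Nguyen 2025) and for location mixtures (Gassiat and van Handel 2013; Gassiat and Naulet 2026). To our knowledge, no limit law has been available for a ratio statistic maximised over the whole of $\mathcal F_{q+r}$.

This paper gives such a law for $T_n$, for all $q$, $r$ and fixed $m$. It also shows that, in problem (1), the answer to the question of Singh and Misra is yes.

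Throughout, $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit rate Poisson process on $(0,\infty)$, and "whp" means with probability tending to one. We write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and $u_n\ll v_n$ means $u_n/v_n\to0$.

Section 2 gives the null distribution and its consequences for estimating the order. Section 3 treats power, and Section 4 is a discussion. The proofs are in the Appendix.

## 2 The Test and Its Null Distribution

We first define the centring. Let $\Delta_k=\{w\in(0,\infty)^k:\sum_jw_j=1\}$, with the measure $dw=dw_1\cdots dw_{k-1}$ (a unit point mass if $k=1$). For $w\in\Delta_k$, the points $0,w_1,w_1+w_2,\dots,1$ cut the line into $k+2$ intervals. Let $\Psi_k(w)$ be the supremum, over all normal distributions, of the product of the probabilities of these intervals. With $N=m(k+2)$, put

$$\beta_k(w)=\frac{(N/e)^N}{\Gamma(m)^{k+2}}\,\frac{\Psi_k(w)^m}{w_1\cdots w_k},\qquad \beta_k=\int_{\Delta_k}\beta_k(w)\,dw,\qquad \kappa_m=\frac1{m^4}\sum_{k=1}^\infty\frac{\beta_k}{k(k+1)(k+2)}.\tag{3}$$

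Lemma 5 shows that $\beta_k=O(k^{3/2})$, so $0<\kappa_m<\infty$. For example, the first term of $\kappa_1$ is $e^{-3}/6$. Set

$$t_n=\log n+2\log\log n+\log\kappa_m .$$

### 2.1 Main Results

From now on, $f_0$ is a fixed mixture of order exactly $q$.

**Theorem 1.** *Let $m$ be fixed and $f_\eta=f_0$. Then*

$$\big(\ell_{q+i}-\ell_{q+i-1}-t_n\big)_{i=1}^r\ \xrightarrow{d}\ (-\log\Gamma_i)_{i=1}^r .$$

*In particular, $T_n-rt_n\xrightarrow{d}-\sum_{i\le r}\log\Gamma_i$. For $r=1$, $\mathbb P(T_n\le t_n+y)\to\exp(-e^{-y})$.*

Let $c_\alpha$ be the upper $\alpha$ quantile of $-\sum_{i\le r}\log\Gamma_i$. The rejection region

$$\omega_\alpha=\{T_n>rt_n+c_\alpha\}$$

has limiting probability $\alpha$ at every mixture of order $q$. At a mixture of smaller order the limit is at most $\alpha$, by Theorem 1 applied at that order.

The proof explains the centring. A superfluous component settles on a few unusually short consecutive spacings. Its gain is essentially minus the logarithm of the probability of that cluster, which accounts for $\log n$. It also gains from the two spacings on either side of the cluster. Each of these may lie at any of about $\log n$ scales, which accounts for $2\log\log n$.

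For growing $m$ we have the leading term.

**Theorem 2.** *Let $f_\eta=f_0$ and $\log M\gg\log\log n$. Then $T_n/\log M\xrightarrow{p}r$.*

### 2.2 Estimating the Number of Components

Fix $\bar q>q$, and let $\hat q$ be the smallest maximiser of $\ell_K-K\,\mathrm{pen}_n$ over $1\le K\le\bar q$, where $0\le\mathrm{pen}_n=o(n)$.

**Corollary 1.** *Let $f_\eta=f_0$.*

*(a) For fixed $m$, $\mathbb P(\hat q=q)\to1$ if and only if $\mathrm{pen}_n-\log n-2\log\log n\to\infty$. If $\mathrm{pen}_n-t_n\to y\in\mathbb R$, then $\hat q-q$ converges in distribution to the minimum of $\bar q-q$ and a Poisson variable with mean $e^{-y}$.*

*(b) Let $\log M\gg\log\log n$. Then $\hat q=q$ whp if $\liminf\mathrm{pen}_n/\log M>1$, and $\hat q=\bar q$ whp if $\limsup\mathrm{pen}_n/\log M<1$.*

Thus the BIC penalty $\frac32\log n$, applied to spacings, is consistent without any bound on means, variances or weights. The AIC and Hannan–Quinn penalties select the largest model whp.

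## 3 Power of the Tests

The logarithmic growth of the critical value does not cost the test its minimax rate.

**Theorem 3.** *Let $m$ be fixed, and put $\mathcal A_n(D)=\{f\in\mathcal F_{q+r}:\inf_{g\in\mathcal F_q}H^2(f,g)\ge D\log n/n\}$. There are constants $D_1,D_2>0$ such that:*

*(a) the power of $\omega_\alpha$ tends to one uniformly on $\mathcal A_n(D_1)$; and*

*(b) for any tests of asymptotic level $\alpha$ at $f_0$, the infimum of the power over $\mathcal A_n(D_2)$ has limit superior at most $\alpha$.*

Against smooth alternatives the order of the spacings matters. Let $\varphi_{\mu,\sigma}$ be a normal density that is not a component of $f_0$, with $\varphi_{\mu,\sigma}/f_0$ bounded.

**Theorem 4.** *Let $f_\eta=f_n=(1-b_n)f_0+b_n\varphi_{\mu,\sigma}$, where $b_n>0$ and $\log\log n\ll nb_n^2\ll\log n$.*

*(a) For every fixed $m$, the power of $\omega_\alpha$ tends to $\alpha$.*

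*(b) If $\log\log n\ll\log M\ll nb_n^2$, the test that rejects when $T_n>(r+1)\log M$ has power tending to one. Its rejection probability tends to zero at each point of $H_0$.*

## 4 Discussion

In regular models, spacings tests reproduce the behaviour of the LRT. In problem (1) they have a theory of their own. The null limit is free of the true parameters, the test is rate optimal over the full model, and the order of the spacings affects the power.

The null limits are pointwise in $f_0$. The error terms in the proof decay only logarithmically, and we have not studied finite sample accuracy, so simulated critical values may be preferable in practice. The limit law for growing $m$ and the multivariate case remain open.

## Appendix

### A.1 Preliminaries

Put $K=q+r$, $L=\log n$ and $\Lambda=\log M$. We assume $\Lambda\gg\log L$, so every power of $L$ is $o(M^\varepsilon)$ for every $\varepsilon>0$. The letters $c,C$ denote positive constants not depending on $n$, and $n$ is large. Except in the proof of Theorem 3, $f_\eta$ is either $f_0$ or the density $f_n$ of Theorem 4. In both cases

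$$c\min(F_\eta,1-F_\eta)\le f_\eta\le Ce^{-cx^2},\qquad |(\log f_\eta)'(x)|\le C(1+|x|).\tag{4}$$

Hence, if $f_\eta(x)\ge n^{-2}$, then $|x|\le C\sqrt L$ and $f_\eta$ varies by a bounded factor on $[x-1/L,x+1/L]$. The *window* of a component $\varphi_{\mu,\sigma}$ is $[\mu-L\sigma,\mu+L\sigma]$. Its mass outside the window is at most $e^{-L^2/2}$. A *run* is a set of consecutive indices or cells.

Let $S\sim\mathrm{Gamma}(n+1,1)$ be independent of the sample. Then the $E_j=SF_\eta(I_j)$ are independent $\mathrm{Gamma}(m,1)$ variables. Write $E_A=\sum_{j\in A}E_j$. For a positive sequence $\lambda$, let

$$W_A(\lambda)=\sum_{j\in A}\{m\log\lambda_j-(\lambda_j-1)E_j\},\qquad W=W_{\{1,\dots,M\}}.$$

For a positive function $g$, let $\lambda_j(g)$ be its $F_\eta$-average over $I_j$, and put $W(g)=W(\lambda(g))$. Let $\mathcal C_K=\{tf:t>0,f\in\mathcal F_K\}$, $W[f]=W(f/f_\eta)$ and $W_K^*=\sup_{\mathcal C_K}W[f]$. For $f\in\mathcal F_K$, the quantity $W[tf]-m\sum_j\log F(I_j)$ does not depend on $f$. Therefore

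$$T_n=W^*_{q+r}-W^*_q .\tag{5}$$

Call a sequence *tame* if it consists of at most $B$ monotone runs. The functions used below are unimodal, or are pieced together on boundedly many intervals from ratios of mixtures with at most $K+1$ components. The latter form families definable in the real exponential field, which is o-minimal (Wilkie 1996). Their numbers of monotone pieces, and the VC dimension of their subgraphs, are therefore bounded in terms of $K$ alone (van den Dries 1998, Chapters 3 and 5). Taking weighted averages over the cells at most doubles the number of pieces. We may thus fix $B=B(K)$ so that all sequences used below are tame.

**Lemma 1.** *For a run $A$, let $Z(A)$ be the supremum of $W_A(\lambda)$ over positive tame $\lambda$. For $0<t<1$, $\mathbb Ee^{tZ(A)}\le(2|A|)^C$, where $C$ depends only on $t$ and $B$.*

*Proof.* Put $\mathcal K(A)=E_A-m|A|-m|A|\log(E_A/(m|A|))$. Chernoff's bound gives $\mathbb P(\mathcal K(A)>y)\le2e^{-y}$, so $\mathbb Ee^{t\mathcal K(A)}\le C_t=(1+t)/(1-t)$.

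Let $\lambda$ be nondecreasing, and let $A'$ be a face of the least concave majorant of the walk with steps $E_j$, $j\in A$. If $\bar E$ is the mean step on $A'$, summation by parts gives $\sum_{A'}\lambda_j(E_j-\bar E)\ge0$. Hence $W_{A'}(\lambda)\le\mathcal K(A')$.

The face lengths, as a multiset, are distributed as the cycle lengths of a uniform permutation of $|A|$ elements. Given the lengths, the increments are distributed as independent sums of that many steps (Abramson and Pitman 2011, Theorem 1, building on Sparre Andersen and Spitzer). So the exponential moment of the supremum over nondecreasing $\lambda$ is at most

$$\mathbb E\,C_t^{\#\text{cycles}}=\prod_{i\le|A|}\Big(1+\frac{C_t-1}{i}\Big)\le(e|A|)^{C_t}.$$

The nonincreasing case is symmetric. Now sum over the ways of cutting $A$ into at most $B$ runs and choosing their directions, and use independence. ∎

By Chernoff's bound, whp $\mathcal K(A)\le3\Lambda$ for all runs. Together with Lemma 1, this shows that whp, for all runs $A$,

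$$\big|\sqrt{E_A}-\sqrt{m|A|}\big|\le\sqrt{3\Lambda},\qquad \log\frac1{E_A}\le1+\frac{3\Lambda}{m|A|},\qquad Z(\{1,\dots,M\})\le C\Lambda.\tag{6}$$

All pathwise estimates below are made on this event. On it, $S/n\to1$, $E_j\ge n^{-4}$ and $n^{-5}\le F_\eta(I_j)\le CL/M$. Also, an interval of $F_\eta$-mass $\tau$ meets at most $C(M\tau+L)$ cells. As in the usual basic inequality for likelihoods (van de Geer 2000), every tame $\lambda$ satisfies

$$W(\lambda)=2W(\sqrt\lambda)-\sum_jE_j(\sqrt{\lambda_j}-1)^2\le C\Lambda-\sum_jE_j(\sqrt{\lambda_j}-1)^2.\tag{7}$$

Lemma 1 with $t$ near 1, and a union bound, give one more fact. For each $\varepsilon>0$ there is $\delta>0$ such that, for each fixed $\pi\in[0,1]$, whp

$$Z(A)\le(\pi+\varepsilon)\Lambda\quad\text{for all runs with }|A|\le M^{2\delta}\text{ that come within }CM^\pi\text{ of index }1\text{ or }M.\tag{8}$$

Call $f\in\mathcal C_K$ *admissible* if $W[f]\ge-\Lambda$. For such $f$, (7) gives

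$$\big|\sqrt{F(U)}-\sqrt{F_\eta(U)}\big|\le C\sqrt{L/n}\quad\text{for every union }U\text{ of cells}.\tag{9}$$

So $f$ has mass at most 2, and $\sup|F-F_0|=o(1)$. Replacing a single $\lambda_j$ by 1 and using (6) shows that $m\log\lambda_j+E_j\ge-C\Lambda$. Hence $F(I_j)\ge n^{-C}$ for all $j$.

There is $c_0\in(0,1)$ such that, for combinations of at most $K$ components,

$$\sup|F-F_0|\le c_0\ \Longrightarrow\ \text{at least }q\text{ components have }\sigma_i\ge c_0.\tag{10}$$

Otherwise a vague subsequential limit would express $F_0$ through point masses and at most $q-1$ normal distributions, contrary to its order. In each admissible $f$ we designate $q$ such components as *main*.

**Lemma 2.** *Let $g$ be nonrandom, with $\log g$ of bounded variation, and put $\bar g=\int g\,dF_\eta$. Let $\mathbb E_g$ refer to sampling from $gf_\eta/\bar g$. Then*

$$\mathbb Ee^{W(g)}=\frac{\sqrt{g(-\infty)g(\infty)}}{\bar g}\ \mathbb E_g\prod_{j=1}^MJ_j,\qquad J_j=\frac{\lambda_j(g)}{\sqrt{g(Y_{j-1})g(Y_j)}}.$$

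*Moreover, $\log J_j$ is at most half the variation of $\log g$ on the closure of $I_j$.*

*Proof.* We have $e^{W(g)}=e^{-S(\bar g-1)}\prod_j\lambda_j^m$ and $\mathbb Ee^{-S(\bar g-1)}=\bar g^{-n-1}$. The likelihood ratio of $(Y_1,\dots,Y_{M-1})$ is $\bar g^{-n}\prod_j\lambda_j^{m-1}\prod_{j<M}g(Y_j)$. This gives the identity. The last claim follows from $\lambda_j(g)\le\sup_{I_j}g$. ∎

### A.2 The Leading Term

**Lemma 3.** *Fix $\zeta>0$. Split the components of an admissible $f$ as $f=f_1+f_2$, and suppose that each window of $f_2$ has $F_\eta$-mass at most $\tau$, where $\tau\ge1/M$. Let $d(x)$ be the minimum of 1 and of $\sigma_i+|x-\mu_i|$ over the components of $f_1$. If $f_\eta(x)d(x)\ge M^\zeta\tau$, then*

$$|f_1(x)/f_\eta(x)-1|\le L^4\{nf_\eta(x)d(x)\}^{-1/2}.$$

*Proof.* Let $t=d(x)/(4L)$ and $J=[x-t,x+t]$, and note that $d(x)\ge c/M$. A component of $f_1$ with $\sigma_i<t$ has its mean at distance at least $d(x)/2\ge2L\sigma_i$ from $J$, so it is below $n^{-10}$ on $J$. A component with $\sigma_i\ge t$ differs on $J$ from its Taylor polynomial of degree $D=\lceil L^2\rceil$ by at most $C2^{-D}/t$. This follows from Cauchy's estimate, since $\varphi$ is bounded on the strip $|\mathrm{Im}\,z|\le2$. The same applies to the components of $f_\eta$. Hence $|f_1-f_\eta-P|\le n^{-9}$ on $J$ for a polynomial $P$ of degree at most $D$.

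Markov's inequality for polynomials gives $\sup_J|P'|\le D^2\sup_J|P|/t$. So $P$ has constant sign and $|P|\ge\frac12\sup_J|P|$ on an interval $J'\subset J$ of length $t/(2D^2)$. We have $F_\eta(J')\ge cL^{-5}f_\eta(x)d(x)\gg L\tau$. Thus $J'$ contains a run $U$ of cells that avoids the windows of $f_2$ and has $F_\eta(U)\ge F_\eta(J')/(2K+2)$. Since $F_2(U)\le n^{-10}$, (9) gives

$$F_\eta(U)\,\sup_J|P|/f_\eta(x)\le C\sqrt{F_\eta(U)L/n}.$$

The lower bound on $F_\eta(U)$ completes the proof. ∎

Call a component a *$\gamma$-spike* if $\sigma\le M^{\gamma-1}$ and $f_\eta(\mu)\ge M^{-\gamma}$.

**Lemma 4.** *Let $r\ge0$ and $0<\gamma<1/2$. Whp, every admissible $f\in\mathcal C_{q+r}$ has $W[f]\le(r+\gamma/4)\Lambda$. Moreover, $W[f]<(r-\gamma/4)\Lambda$ unless all $r$ of its non-main components are $\gamma$-spikes.*

*Proof.* Give each non-main component the price $\pi_i=1$ if it is a $\gamma$-spike, and $\pi_i=1-\gamma/2$ otherwise. With $\varepsilon=\gamma/(4r+20)$, it suffices to show

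$$W[f]\le\Big\{\sum_i\pi_i+(r+4)\varepsilon\Big\}\Lambda.\tag{11}$$

*Step 1: separating the scales.* Take $\delta<\gamma/2$ as in (8). Put $\tau_l=M^{-1+\delta l/(K+2)}$ and $R=\{x:\min(F_\eta,1-F_\eta)\ge\tau_{K+2}\}$. For every component, let

$$\omega_i=\min_{x\in R}f_\eta(x)(\sigma_i+|x-\mu_i|).$$

For some $l\in\{0,\dots,K\}$, no $\omega_i$ lies in $(\tau_l,\tau_{l+1}]$. Call a component *narrow* if $\omega_i\le\tau_l$, and *wide* otherwise. Let $f_1$ be the sum of the wide components.

For a narrow component, (4) gives $\sigma_i+|x-\mu_i|\le L^{-2}$ at the minimising $x$. So it is not main, it satisfies $\sigma_if_\eta(\mu_i)\le C\tau_l$, and its window has mass at most $CL\tau_l$. On $R$ we have $f_\eta d\ge\tau_{l+1}$. By Lemma 3, the function $h=1+(f_1/f_\eta-1)1_R$ satisfies

$$|h-1|\le L^4(nf_\eta d)^{-1/2}1_R\le L^4(n\tau_{l+1})^{-1/2}\le L^{-2}.\tag{12}$$

*Step 2: exceptional cells.* Call a cell exceptional if it meets $R^c$ or the window of a narrow component. The maximal runs of such cells have length at most $M^{2\delta}$. By (8), the two end runs contribute at most $2\varepsilon\Lambda$ to $W[f]$. Every other run contains a narrow window.

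A narrow component that is not a $\gamma$-spike has $f_\eta(\mu_i)<M^{-\gamma/2}$. By (4), its run comes within $CM^{1-\gamma/2}$ of an end. So, by (8), the exceptional cells contribute at most

$$\Big\{2\varepsilon+\sum_{\rm narrow}(\pi_i+\varepsilon)\Big\}\Lambda .$$

The other cells contribute $W(\tilde h)+o(1)$, where $\tilde h$ equals 1 on exceptional cells and $h$ elsewhere. Write $\|\cdot\|$ for the norm of $L^2(F_\eta)$. By (12), $n\|\tilde h-h\|^2\le CL^9\tau_l/\tau_{l+1}\le L^{-12}$.

*Step 3: a net for $h$.* For a wide component, let $\mu_i'$ be the point of $R$ nearest to $\mu_i$, and put $\sigma_i'=\sigma_i+|\mu_i-\mu_i'|$. On $R$ we have $\sigma_i+|x-\mu_i|=\sigma_i'+|x-\mu_i'|$. Also $\sigma_i'f_\eta(\mu_i')\ge1/M$. It follows that $\sigma_i'\ge c/M$, and that $\sigma_i'<M^{\gamma/2-1}$ is possible only for a $\gamma$-spike. Thus $\sigma_i'\ge cM^{-\pi_i}$ for each non-main wide component.

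Drop from the definition of $d$ the main components and those with $\sigma_i'>1$. For the others, round $\sigma_i'$ to a power of 2, and $\mu_i'$ to a multiple of that power. On $R$, the resulting $\tilde d$ is within a constant factor of $d$. If $\Pi$ is the total price of the non-main wide components, there are at most $L^CM^\Pi$ possible functions $\tilde d$.

For each $\tilde d$, consider the nonrandom class of all functions $h=1+(f/f_\eta-1)1_R$, $f\in\mathcal C_K$, that satisfy

$$|h-1|\le\min\{L^{-2},\,CL^4(nf_\eta\tilde d)^{-1/2}\}1_R .$$

Since $\int_Rdx/\tilde d\le CL$, this envelope has norm at most $L^5n^{-1/2}$. A VC-subgraph class is covered by $C\epsilon^{-C}$ balls of radius $\epsilon$ times the norm of its envelope (van der Vaart and Wellner 1996, Theorem 2.6.7). So the class contains an $L^{-6}n^{-1/2}$-net with at most $L^C$ elements.

Each element $h'$ has $\mathbb Ee^{W(h')}\le2$, by Lemma 2. Hence whp $W(h')\le(\Pi+\varepsilon)\Lambda$, simultaneously for the finitely many values of $\Pi$ and all elements of the corresponding nets.

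*Step 4: comparison with the net.* Choose $h'$ with $\|\tilde h-h'\|\le2L^{-6}n^{-1/2}$. Put $\lambda'=\lambda(h')$ and $1+\xi_j=\lambda_j(\tilde h)/\lambda_j'$. Then $|\xi_j|\le3L^{-2}$. The sequence $1+\xi$ is tame, because it consists of weighted cell averages of $\tilde h/h'$. We have

$$\begin{aligned}W(\tilde h)-W(h')&=\frac{W((1+\xi)^L)}{L}+\sum_jE_j\Big\{\frac{(1+\xi_j)^L-1}{L}-\lambda_j'\xi_j\Big\}\\&\le C+\sum_jE_j\{|\xi_j||\lambda_j'-1|+L\xi_j^2\}\\&\le C+Cn\{\|\tilde h-h'\|\,\|h'-1\|+L\|\tilde h-h'\|^2\}=O(1).\end{aligned}$$

Steps 2 to 4 together give (11). ∎

**Proof of Theorem 2.** Lemma 4 gives $0\le W_q^*=o_p(\Lambda)$ and $W^*_{q+r}\le(r+o_p(1))\Lambda$.

For the lower bound, take $r$ cells with $E_j<m$. Add to $f_0$ a component inside each of them, with scale tending to zero and weight chosen so that $\lambda_j\to m/E_j$. This shows that $W^*_{q+r}$ is at least the sum of $\mathcal K(\{j\})$ over these cells.

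The variable $t=\log(m/E_j)$ has density at least $c\sqrt m\,e^{-\mathcal K}$, where $\mathcal K=m(e^{-t}-1+t)$. For $t>0$ we have $d\mathcal K/dt\le\sqrt{2m\mathcal K}$. Therefore

$$\mathbb P\big(E_j<m,\ \mathcal K(\{j\})>(1-\gamma)\Lambda\big)\ge cM^{\gamma-1}\Lambda^{-1/2}.$$

By independence, whp at least $r$ cells have this property. Since $\gamma$ is arbitrary, (5) completes the proof. ∎

### A.3 A Single Superfluous Component

In this subsection $m$ is fixed, so $\Lambda=L+O(1)$. Put $y_n=L+2\log L$. We use the coordinate $v=nF_\eta(x)\in[0,n]$, in which cell $j$ has length $nE_j/S$. Let

$$g_\theta(v)=1+a\varphi_{u,s}(v),\qquad\theta=(a,u,s)\in\Theta=[0,2n]\times[\sqrt n,n-\sqrt n]\times(0,n^{1/8}].$$

Write $z=(v-u)/s$ and $a'=aS/n$, and let $p_j$ be the mass of $\varphi_{u,s}$ on cell $j$. Then

$$W(\theta):=W(g_\theta)=m\sum_j\log(1+a'p_j/E_j)-a'+o(1).$$

If $W(\theta)\ge1$, then

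$$n^{-5}\le a\le C(L+\sqrt{Ls}).\tag{13}$$

The lower bound follows from $E_j\ge n^{-4}$. The upper bound follows from (7), applied to the union of the cells meeting $[u-s,u+s]$.

A *block* $A$ of size $k\ge1$ is a run of $k+2$ cells, which we number $0,\dots,k+1$. Put $\rho=E_1+\dots+E_k$ and $w=(E_1,\dots,E_k)/\rho$. Its *score* is

$$V_A=\log\Big\{(N/e)^N\Psi_k(w)^m\prod_{j\in A}E_j^{-m}\Big\}.$$

By the definition of $\Psi_k$, for every $\theta$,

$$m\sum_{j\in A}\log(a'p_j/E_j)-a'\le V_A.\tag{14}$$

Call a cell *short* if $E_j\le L^{-1/20}$. Call a block *isolated* if it is a maximal run of short cells, $\min(E_0,E_{k+1})\ge L^3\rho$, and $\min_jw_j\ge1/\log L$.

For upper bounds we need a slightly larger kernel. Define $\hat\Psi_k$, $\hat\beta_k(w)$ and $\hat\beta_k$ as in Section 2, but with $\varphi$ replaced by $\chi=\varphi+k^{-1}\varphi^{1/25}$.

**Lemma 5.** $\beta_k\le\hat\beta_k\le Ck^{3/2}$.

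*Proof.* Let $\hat p_j(u,s)$, $0\le j\le k+1$, be the masses that $s^{-1}\chi((v-u)/s)$ gives to the intervals determined by $w$. Given $(u,s)$, define a random $(u',s')$ by

$$(v-u')/s'=\sqrt{1+\xi}\,z+\xi',$$

where $\xi,\xi'$ are independent and uniform on $[-\frac12k^{-1/2},\frac12k^{-1/2}]$. The square of this expression has mean $z^2+1/(12k)$, and $\log\chi(z)$ is a convex, $\frac12$-Lipschitz function of $z^2$. So at every $v$ the logarithm of the kernel decreases in expectation by at most $C/k$.

By Jensen's inequality, $\mathbb E\log\hat p_j(u',s')\ge\log\hat p_j(u,s)-C/k$, and hence $\mathbb E\prod_j\hat p_j(u',s')^m\ge c\prod_j\hat p_j(u,s)^m$. The law of $(u',s')$ has density at most $Ck$ with respect to $du\,ds/s^2$. Thus

$$\hat\Psi_k(w)^m\le Ck\iint\prod_j\hat p_j^m\,\frac{du\,ds}{s^2}.$$

Now change variables from $(w,u,s)$ to the standardised cut points $z_0<\dots<z_k$. This gives

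$$\int\frac{\hat\Psi_k(w)^m}{\prod_jw_j}\,dw\le Ck\int\prod_{j=0}^{k+1}\hat p_j^{\,m-1}\cdot\hat p_0\hat p_{k+1}\prod_{j=1}^k\frac{\hat p_j}{z_j-z_{j-1}}\,dz .$$

Bound each $\hat p_j/(z_j-z_{j-1})$ by the value of $\chi$ at the point of $[z_{j-1},z_j]$ nearest to 0. Also use $\int_z^\infty\chi\le C\chi(z)$ for $z\ge0$, and its mirror image. Whether or not $0\in[z_0,z_k]$, this gives

$$\hat p_0\hat p_{k+1}\prod_{j=1}^k\frac{\hat p_j}{z_j-z_{j-1}}\le C\prod_{j=0}^k\chi(z_j).$$

What remains is a Dirichlet integral, equal to $(\int\chi)^{N-1}\Gamma(m)^{k+2}/\Gamma(N)$. Finally, $\int\chi\le1+C/k$ and $(N/e)^N/\Gamma(N)\le\sqrt N$. ∎

**Lemma 6.** *Let $\kappa^{(k_0)}$ be the sum of the first $k_0$ terms of $\kappa_m$. The points $V_A-y_n$, for $A$ an isolated block of size at most $k_0$, converge on $(-\infty,\infty]$ to a Poisson process with intensity $\kappa^{(k_0)}e^{-y}dy$. Whp the $r$ highest scoring of these blocks lie in $[2\sqrt n,n-2\sqrt n]$.*

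*Proof.* Put $t=-\log\rho$, $t_-=-\log E_0$ and $t_+=-\log E_{k+1}$. The density of $(w,t,t_-,t_+)$ is exactly

$$\beta_k(w)\exp(-V_A-\rho-E_0-E_{k+1}).\tag{15}$$

For an isolated block, $\rho+E_0+E_{k+1}=o(1)$. Since $c\prod_jw_j\le\Psi_k(w)\le1$, we also have $V_A=m(kt+t_-+t_+)+O(\log\log L)$.

Replace the variable $t$ by $V=V_A$, which gives a factor $1/(mk)$. Up to shifts of order $\log L$ in the constraints, $(t_-,t_+)$ then ranges over

$$\{t_\pm\ge0:\ t_-+t_++k\max(t_-,t_+)\le V/m\}.$$

This region has area $V^2/\{m^2(k+1)(k+2)\}$. The two cells adjacent to the block are independent of it, and whp they are not short. Hence, for a block away from the ends,

$$\mathbb P(A\text{ is isolated},\ V_A>y_n+y)\sim\frac{\beta_k\,e^{-y}}{n\,m^3k(k+1)(k+2)}.$$

There are about $n/m$ blocks of each size. The events for blocks more than $k_0+4$ apart are independent. Distinct isolated blocks are disjoint, so two of these events occur together with probability $O(n^{-2})$. Both error terms in the Chen–Stein bound for locally dependent events (Arratia et al. 1989, Theorem 2) are therefore $O(1/n)$. This proves the convergence. The last claim holds because only $O(\sqrt n)$ blocks are excluded. ∎

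**Lemma 7.** *For fixed $y$, whp no $\theta\in\Theta$ with $s\ge L^{-1/10}$ has $W(\theta)>y_n+y$.*

*Proof.* We first reduce to finitely many $\theta$. Given $(a,u,s)$, consider the functions

$$a\varphi_{u,s}(v)\exp(\xi_0+\xi_1z+\xi_2z^2),\qquad\xi\in[-\tfrac14,\tfrac14]^3 .$$

They are multiples of normal densities, and they cover a neighbourhood of fixed size in $\log a$, in $\log s$, and in $u$ measured in units of $s$. As a function of $\xi$, $m\sum_j\log\lambda_j$ is convex, and the rest of $W$ has second derivatives bounded by $Ca$. Cut the cube into $\lceil\sqrt a\,\rceil^3$ equal cubes. On each of them, $W$ exceeds its largest value at a vertex by at most $C$.

Cover the range (13) by such neighbourhoods, with $a$ and $s$ in geometric grids. The total number of vertices is at most

$$C\sum_{s}\frac ns\,(L+\sqrt{Ls})^{3/2}\le CnL^{8/5}.$$

Since $e^{-y_n}=1/(nL^2)$, it suffices to prove $\mathbb Ee^{W(g)}\le CL^{1/5}$ at each vertex $g=g_\theta$.

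We have $1\le g\le L^2$, and $g\le2$ at $v=0$ and $v=n$. By Lemma 2 and unimodality, $\prod_jJ_j\le\max g$ always. We may therefore assume that the interval $Q=\{g\ge L^{1/5}\}$ is nonempty. Then (13) gives $a\le CL$, and so $\int_Qg\le CL$. On $Q$ we have $z^2\le4\log L$, and $\psi=\log g$ satisfies $\psi'^2+|\psi''|\le C\log L/s^2$.

Cut $Q$ into intervals of $g$-mass $\log^2L$ and one smaller remainder. With $\mathbb P_g$-probability at least $1-L^{-2}$, each full interval contains $m$ observations, and hence a cell boundary. On this event every cell meets $Q$ in length at most $\iota=2L^{-1/5}\log^2L$.

For a cell inside $Q$, of length $\iota_j$, compare $\psi$ with its chord and use $\sinh(t)/t\le e^{t^2/6}$. This gives $\log J_j\le C\iota_j^2\log L/s^2$. These terms sum to at most $C\iota(\log L)^{3/2}/s=o(1)$. On the other cells, the total variation of $\psi$ is at most $2\log L^{1/5}+o(1)$.

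So $\prod_jJ_j\le2L^{1/5}$ on this event, and $\prod_jJ_j\le L^2$ off it. Lemma 2 completes the proof. ∎

Put $A(\theta)=\{j:\lambda_j(g_\theta)\ge2\}$. By unimodality this is a run.

**Lemma 8.** *Fix $y$ and $k_0$.*

*(a) Outside an event of probability at most $Ce^{-y}k_0^{-1/2}+o(1)$, the following holds for every $\theta\in\Theta$ with $W(\theta)>y_n+y$. The run $A(\theta)$ is an isolated block of size at most $k_0$, and $W(\theta)\le V_{A(\theta)}+o(1)$. Here $C$ does not depend on $y$ or $k_0$.*

*(b) For every isolated block $A$ of size at most $k_0$ lying in $[2\sqrt n,n-2\sqrt n]$, there is $\theta\in\Theta$ with $W(\theta)\ge V_A-o(1)$ and with $[u-L^2s,u+L^2s]$ covered by the cells of $A$.*

*Proof.* By Lemma 7 and (13), we may assume in (a) that $s<L^{-1/10}$ and $a\le CL$. Write $A=A(\theta)$.

*Step 1: cells outside $A$.* Let $D$ be the run of cells that come within $\frac14L^{-1/20}$ of $u$. Off $D$ we have $g_\theta-1\le\exp(-cL^{1/10})$. At distances beyond $L$ we have $g_\theta-1\le e^{-L^2}$, and only $O(L)$ cells come closer than that. So $A\subset D$ and $\sum_{j\notin D}\log\lambda_j=o(1)$.

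The cells of $D$ other than its two end cells have $\sum E_j\le L^{-1/20}$. They are therefore short, and $|D|=o(L)$ by (6). In particular $A$ is nonempty, since otherwise $W(\theta)=o(L)$.

Let $\nu_A$ be the total number of consecutive short cells immediately to the left and right of $A$. Then

$$W(\theta)\le m\sum_{j\in A}\log\lambda_j-a'+m(2+\nu_A)\log2+o(1).\tag{16}$$

For a fixed run $A$, the variable $\nu_A$ is independent of $(E_j)_{j\in A}$, and $\mathbb E[2^{m\nu_A};\nu_A\ge1]=o(1)$.

If $|A|\le2$, the right side of (16) is at most $-m\sum_A\log E_j+m\nu_A\log2+C$. Each $-m\log E_j$ is stochastically smaller than a standard exponential variable. The expected number of such runs for which this bound exceeds $y_n+y$ is thus $O(nLe^{-y_n})=o(1)$. So we may assume that $A$ is a block of size $k\le L$.

*Step 2: a bound free of $\theta$.* Cells $1,\dots,k$ lie in $\{g_\theta\ge2\}$, where $z^2\le2\log(a/s)$. Since $\rho\ge n^{-4}$, it follows that $s\ge n^{-5}$, that $|z|\le C\sqrt L$ on these cells, and that $\rho\le Cs\sqrt L$. Let $z_0$ be the value of $z$ at the right end of cell 0. As $(\log\Phi)'(z)\le C(1+|z|)$, we get

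$$p_0\le\Phi(z_0)\min(1,CLE_0/\rho),$$

and a similar bound for $p_{k+1}$. Define $\hat V_A$ as $V_A$, but with $\hat\Psi_k$ in place of $\Psi_k$, and with $E_0,E_{k+1}$ replaced by their maxima with $\rho/L$. We claim that

$$W(\theta)\le\hat V_A+m\nu_A\log2+C.\tag{17}$$

If $a'<N/(2e)$, use $\lambda_jE_j\le2a'p_j$ on all of $A$, together with $(2a')^N\le(N/e)^N$.

Otherwise $(s/a)^{24/25}\le1/k$, because $s<L^{-1/10}$ and $k\le L$. On $\{g_\theta\ge2\}$ we then have

$$g_\theta\le(g_\theta-1)+(g_\theta-1)^{1/25}\le(a/s)\chi(z).$$

Use this on cells $1,\dots,k$, use $\lambda_jE_j\le2a'p_j$ on the two end cells, and use $a'^Ne^{-a'}\le(N/e)^N$. In both cases (17) follows from (16).

*Step 3: counting blocks.* As in (15), the density of $(w,t,t_-,t_+)$ is at most

$$\hat\beta_k(w)\,e^{-\hat V_A}\prod_\pm\exp\{-e^{-t_\pm}-m(t_\pm-t-\log L)_+\}.$$

By (6) we may restrict to $t\le\bar t=1+3\Lambda/(mk)$, and then replace $t$ by $\bar t$ in the product. With the other variables fixed, $\hat V_A$ increases in $t$ with slope at least $mk$. Integrating first over $t$ gives, for every real $y'$,

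$$\mathbb P(\hat V_A>y',\ t\le\bar t)\le C\hat\beta_kk^{-1}(L/k+\log L)^2e^{-y'}.\tag{18}$$

By Lemma 5, the expected number of blocks with $k_0<k\le L$ and $t\le\bar t$ for which the right side of (17) exceeds $y_n+y$ is at most

$$Ce^{-y}\sum_{k_0<k\le L}k^{1/2}\Big(\frac1k+\frac{\log L}{L}\Big)^2\le Ce^{-y}k_0^{-1/2}+o(1).$$

For $k\le k_0$, a block can fail to be isolated in four ways. Each contributes $o(1)$ to the expected number.

- If $\nu_A\ge1$, use $\mathbb E[2^{m\nu_A};\nu_A\ge1]=o(1)$.
- If $\min_jw_j<1/\log L$, use the integrability of $\hat\beta_k(w)$.
- If an end cell is not short, the integral over its variable $t_\pm$ is $O(\log L)$ instead of $O(L)$.
- If $t_\pm>t-3\log L$, use $t_\pm-t$ as a variable. The slope of $\hat V_A$ in $t$ is still at least $mk$, and the integral over the new variable is $O(\log L)$.

*Step 4: isolated blocks.* Constants may now depend on $y$ and $k_0$. By Lemma 6, whp all isolated blocks of size at most $k_0$ have $V_A\le y_n+\log\log L$. By (16), the left side of (14) is at least $y_n-C$. Since $\Psi_k(w)\ge(\log L)^{-C}$, we obtain

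$$a'^Ne^{-a'}\prod_{j\in A}p_j^m\ge(\log L)^{-C}.$$

So $a'$ and all the $p_j$, $j\in A$, are at least $(\log L)^{-C}$. As the cells of $A$ are short, $a'p_j/E_j\to\infty$ on $A$.

The bound on $p_1$ also shows that $s\le\rho(\log L)^C$, and that $u$ is within $s\log L$ of cell 1. Since $E_0,E_{k+1}\ge L^3\rho$, the cells of $A$ cover $[u-L^2s,u+L^2s]$. Thus $W(\theta)$ equals the left side of (14) up to $o(1)$. This proves (a).

For (b), take $a'=N$, and take $(u,s)$ attaining $\Psi_k(w)$, on the scale of the block, up to a factor $1-o(1)$. All $k+2$ probabilities are at least $(\log L)^{-C}$, so the cells of $A$ again cover $[u-L^2s,u+L^2s]$. Replacing the two half-lines by the end cells therefore changes the product by a factor $1-o(1)$. ∎

### A.4 Proofs of the Remaining Results

**Proof of Theorem 1 and Theorem 4(a).**

*Step 1: the fit under $H_0$.* We have $W_q^*\ge-o_p(L)$. This is trivial if $f_\eta=f_0$. If $f_\eta=f_n$, put $g=f_0/f_n$, which is $1+O(b_n)$ uniformly. Then

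$$W(g)+W(2-g)=m\sum_j\log\{1-(\lambda_j(g)-1)^2\}\ge-Cnb_n^2=-o(L),$$

and $\mathbb Ee^{W(2-g)}\le2$ by Lemma 2. This proves the claim.

*Step 2: decoupling.* Associate with a component $b\varphi_{\mu,\sigma}$ the parameter $\theta=(nb,\,nF_\eta(\mu),\,n\sigma f_\eta(\mu))$. Let $f_2$ be a sum of $r$ components with parameters $\theta_i\in\Theta$. By (4), each has $\sigma\le Cn^{-3/8}$, and on its window

$$b\varphi_{\mu,\sigma}/f_\eta=(g_\theta-1)\{1+O(L^4\sigma)\}.$$

The windows meet $O(Ln^{1/8})$ cells, and the mass outside them is $O(e^{-L^2/3})$ on either scale. Hence, if no cell meets two windows,

$$W[f_\eta+f_2]=\sum_iW(\theta_i)+o(1).\tag{19}$$

Suppose also that $f_1\in\mathcal C_q$ has all its scales at least $c_0$, and that $f_1$ or $f_1+f_2$ is admissible. Lemma 3, with $\tau=n^{-3/4}$, gives $|f_1/f_\eta-1|\le n^{-1/5}$ on all cells meeting the windows. On the other cells, $F_1(I_j)\ge n^{-C}$ and $F_2(I_j)\le Ce^{-L^2/2}$. Since

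$$W[f_1+f_2]-W[f_1]=m\sum_j\log\{1+F_2(I_j)/F_1(I_j)\}-SF_2(\mathbb R),$$

it follows, whether or not the windows share cells, that

$$W[f_1+f_2]=W[f_1]+W[f_\eta+f_2]+o(1).\tag{20}$$

*Step 3: lower bound.* Let $V_{(1)}\ge V_{(2)}\ge\cdots$ be the scores of the isolated blocks of size at most $k_0$. Take $f_1\in\mathcal C_q$ with $W[f_1]\ge W_q^*-1/n$. By Step 1 it is admissible whp. Take $f_2$ from Lemma 8(b), applied to the $r$ highest scoring blocks. These blocks are disjoint, so (5), (19) and (20) give, whp,

$$T_n\ge V_{(1)}+\dots+V_{(r)}-o(1).\tag{21}$$

With $k_0=1$ this shows $T_n\ge ry_n-O_p(1)$.

*Step 4: upper bound.* By (8), choose $\gamma\le1/9$ so small that whp $Z(A)\le(1+\frac1{2r})\Lambda$ for all runs of length at most $n^{2\gamma}$. Take $f\in\mathcal C_{q+r}$ with $W[f]\ge W^*_{q+r}-1/n$. By Steps 1 and 3, $W[f]\ge(r-\gamma/4)\Lambda$ whp. By Lemma 4, $f=f_1+f_2$, where $f_1$ consists of the main components and $f_2$ of $r$ $\gamma$-spikes. By (4), the parameters of these spikes lie in $\Theta$. Thus (20) gives

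$$T_n\le W[f_\eta+f_2]+o(1).$$

If a cell met two windows, the cells meeting windows would form at most $r-1$ runs of length at most $n^{2\gamma}$. This would give $T_n\le(r-\frac12)\Lambda+o(1)$, contrary to Step 3. So (19) applies, and $T_n\le\sum_iW(\theta_i)+o(1)$. Each $A(\theta_i)$ consists of cells meeting the $i$th window, so these runs are disjoint.

Lemmas 6 and 8(a) give $\sup_\Theta W(\theta)\le y_n+O_p(1)$. Together with Step 3, this forces $\min_iW(\theta_i)\ge y_n-O_p(1)$. Given $\varepsilon>0$, choose $y$ so that $\min_iW(\theta_i)>y_n+y$ with probability at least $1-\varepsilon$ for large $n$. For all large $k_0$, Lemma 8(a) then shows that

$$T_n\le V_{(1)}+\dots+V_{(r)}+o(1)$$

with probability at least $1-2\varepsilon-o(1)$.

*Step 5: conclusion.* Both bounds hold simultaneously with $r$ replaced by each of $1,\dots,r$. By Lemma 6,

$$(V_{(i)}-y_n)_{i\le r}\xrightarrow{d}(\log\kappa^{(k_0)}-\log\Gamma_i)_{i\le r}.$$

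Letting $k_0\to\infty$ and $\varepsilon\to0$ gives the limit in Theorem 1, under both $f_0$ and $f_n$. ∎

**Proof of Corollary 1.** By (10), each $f\in\mathcal C_{q-1}$ has $|F(Y_j)-F_0(Y_j)|\ge c_0/2$ for some $j$. By (7), $W[f]\le C\Lambda-cn$. So $\hat q\ge q$ whp.

For (a), suppose that $\mathrm{pen}_n-t_n\to y\in[-\infty,\infty]$. The limiting increments in Theorem 1 are decreasing, so $\hat q-q$ converges in distribution to $\min(\#\{i:\Gamma_i<e^{-y}\},\bar q-q)$. This is zero almost surely exactly when $y=\infty$. Passing to subsequences gives the equivalence.

Part (b) follows from Theorem 2, applied with $r=1,\dots,\bar q-q$. ∎

**Proof of Theorem 3.** (a) Let $f_\eta$ be any member of $\mathcal F_{q+r}$, so that $W^*_{q+r}\ge0$. The probability of the event (6), and the constants in (6) and (7), do not depend on $f_\eta$.

For $f\in\mathcal C_q$, put $g=f/f_\eta$ and $\lambda=\lambda(g)$. Then

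$$\int_{I_j}(\sqrt g-1)^2dF_\eta=F_\eta(I_j)\Big[(\sqrt{\lambda_j}-1)^2+2\{\sqrt{\lambda_j}-\lambda_j(\sqrt g)\}\Big].$$

If $\lambda_j>4$, the second term in the brackets is at most four times the first. Otherwise it is at most twice the oscillation of $\min(2,\sqrt g)$ on $I_j$, and these oscillations have bounded sum. Hence

$$H^2(f,f_\eta)\le5S^{-1}\sum_jE_j(\sqrt{\lambda_j}-1)^2+CL/n .$$

Normalising $f$ to have mass one at most doubles $H^2(f,f_\eta)$. So (5) and (7) give $T_n\ge(cD_1-C)L$ for $f_\eta\in\mathcal A_n(D_1)$. Now take $D_1$ large.

(b) We use the standard second moment argument (Ingster and Suslina 2003). Put $\sigma=n^{-1/2}$, $b^2=\varepsilon\sigma L/n$, and $\mu_i=in^{-1/4}$ for $1\le i\le n^{1/4}$. Let $f^{(i)}=(1-b)f_0+b\varphi_{\mu_i,\sigma}$, and let $R_i$ be its likelihood ratio against $f_0$. Under $f_0$,

$$\mathbb ER_iR_j=\Big\{1+b^2\Big(\int\varphi_{\mu_i,\sigma}\varphi_{\mu_j,\sigma}/f_0-1\Big)\Big\}^n .$$

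This is at most 1 for $i\ne j$, and at most $n^{C\varepsilon}$ for $i=j$. For small $\varepsilon$, the average of the $R_i$ therefore tends to 1 in mean square. The average power against the $f^{(i)}$ is then at most $\alpha+o(1)$.

It remains to bound the distance from $f^{(i)}$ to $\mathcal F_q$. If $f\in\mathcal F_q$ has $H^2(f,f^{(i)})\le L/n$, then by (10) both $f$ and its derivative are bounded by a constant. The values of $F^{(i)}-F$ on $[\mu_i,\mu_i+\sigma]$ and on $[\mu_i+\sigma,\mu_i+2\sigma]$ thus differ by at least $b/5-C\sigma^2\ge b/6$. Both measures give these intervals mass at most $C\sigma$. Hence $H^2(f,f^{(i)})\ge cb^2/\sigma=c\varepsilon L/n$. ∎

**Proof of Theorem 4(b).** The statement under $H_0$ follows from Theorem 2, applied at the true order. Under $f_n$ we claim that, on the event (6),

$$\max_j|F(Y_j)-F_n(Y_j)|\ge cb_n\quad\text{for all }f\in\mathcal C_q .$$

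Otherwise the left side is $o(b_n)$ along a subsequence, for some $f$ depending on $n$. The $Y_j$ become dense, so $F\to F_0$ uniformly. Distinct normal densities are linearly independent over the polynomials. Hence, after relabelling, the difference $\vartheta$ between the $3q$ parameters of $f$ and those of $f_0$ tends to zero.

Expand $F-F_n$ to first order, divide by $|\vartheta|+b_n$, and pass to a subsequential limit. Differentiating in $x$ gives a nontrivial linear relation, with polynomial coefficients, among $\varphi_{\mu,\sigma}$ and the components of $f_0$. This is impossible, and the claim follows.

Since $f_n\in\mathcal F_{q+r}$, we have $W^*_{q+r}\ge0$. By (5) and (7), whp $T_n\ge cnb_n^2-C\Lambda\gg\Lambda$. ∎
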